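\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\newcommand{\E}{\mathbb{E}}
\newcommand{\err}{\mathcal{E}}
\DeclareMathOperator{\Var}{Var}
\theoremstyle{definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{definition}[lemma]{Definition}

\begin{document}
\title{Error floors and second-order thresholds\\ in noiseless non-adaptive Group Testing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study noiseless non-adaptive group testing with $K$ uniformly random defectives among $N$ items, when up to $\epsilon K$ items may be misclassified. We show that the optimal number of tests is
\[
K\max\Big\{(1-\epsilon)\log_2\frac{eN}{K},\ \frac{1}{\ln 2}\Big(\log_2\frac1\epsilon+a\log_2\log_2\frac2\epsilon\Big)\Big\}+o(K),
\]
where $a=1$ if $\epsilon$ lies above $K/N$ and $a=0$ if it lies below, in each case by a factor polylogarithmic in $N/K$. This holds for $\log_2^6N\le K=o(N)$, provided that $\epsilon K\to\infty$, $\epsilon$ is bounded away from $1$, and $\log_2\frac1\epsilon\le(N/K)^{1/21}$. For recovery of the whole defective set with $K=\Theta(N^\theta)$, $\frac{\ln2}{1+\ln2}\le\theta<1$ and $\theta\ne\frac12$, we find the limiting success probability of the best scheme across its critical window. The threshold contains a term of order $K\log\log K$ below $\theta=\frac12$ and no such term above it. The lower bounds hold for every testing matrix and decoder. Our decoder runs in near-linear time when $a=0$, and in time $O(K\log\frac NK)$ when $\epsilon$ is fixed and $\log_2\frac NK\le(\log_2N)^{1/8}$. In the other cases it is an exhaustive search.
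\end{abstract}

\section{Introduction}
In Group Testing (GT), $K$ out of $N$ items are defective, and a test applied to a pool of items reports whether the pool contains a defective. A non-adaptive scheme fixes all of its $m$ pools in advance. The problem goes back to Dorfman \cite{dorfman}, and \cite{survey} surveys its theory and applications. We consider two guarantees. \textit{Total recovery} asks for the defective set itself. \textit{Approximate recovery} allows $\epsilon K$ items to be misclassified.

For both guarantees the number of tests is known to first order. For fixed $\epsilon$, approximate recovery takes $(1-\epsilon+o(1))K\log_2\frac NK$ tests \cite{sc16,sc17,tas}; one-sided versions are treated in \cite{ms}. For $K=\Theta(N^\theta)$, Coja-Oghlan, Gebhard, Hahn-Klimroth and Loick \cite{cghl21}, following \cite{jas,cghl20}, showed that total recovery takes
\begin{equation}\label{Eqn:First}
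(1+o(1))\,K\max\Big\{\log_2\frac NK,\ \frac{\log_2K}{\ln2}\Big\}
\end{equation}
tests. Bay, Scarlett and Price \cite{bsp} extended the lower bound to denser regimes. These results leave an uncertainty of $o(\log N)$ tests per defective. Since one more test per defective can change the number of errors by a constant factor, they do not determine even the order of that number.

A second line of work uses sparse-graph codes to decode quickly. Building on SAFFRON \cite{saffron}, Vem, Janakiraman and Narayanan \cite{vjn} used left-and-right-regular graphs to obtain approximate recovery with $cK\log_2\frac{c'N}{K}$ tests and $O(K\log\frac NK)$ decoding time. Their $c$ grows as $\epsilon$ decreases, and their $c'$ is numerically close to $1$. They compare schemes by plotting the fraction of unidentified defectives against $m/K$. Total recovery with $O(K\log N)$ tests and time was obtained later \cite{ps,cn}, and doubly regular designs were studied further in \cite{tts}. The work \cite{vjn} leads to two questions that first-order theory does not settle. What is the best pair $(c,c')$? And what is the lowest curve that any scheme can have on such a plot?

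\subsection*{Our Contributions}
We answer both questions for noiseless tests, outside one narrow range of $\epsilon$. Put $\ell=m\ln2/K$. As for an error-correcting code, the optimal curve consists of a waterfall and an error floor.

In the \textit{waterfall}, $(1-\epsilon)K\log_2\frac{eN}{K}+o(K)$ tests are sufficient, and they are necessary even for adaptive schemes. Thus $c=1-\epsilon$ and $c'=e$. This exceeds the rate-distortion bound $\log_2\binom NK-\log_2\binom N{\epsilon K}$ by $\epsilon K\log_2\frac1\epsilon+o(K)$.

The \textit{error floor} begins where the waterfall ends, and it has two parts. The optimal number of errors, when it tends to infinity, is
\[
(1+o(1))K\ell\,2^{-\ell}\quad\text{if }2^{-\ell}\ge\ell^7K/N,
\qquad
(1+o(1))K2^{-\ell}\quad\text{if }\ell\,2^{-\ell}=o(K/N).
\]
These statements need $K$ and $N/K$ to exceed a fixed power of $\ell$; see Theorems~\ref{Thm:Upper}, \ref{Thm:Lower} and~\ref{Thm:Approx}.

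For total recovery, Theorem~\ref{Thm:Total} sharpens \eqref{Eqn:First} to a limit law. With
\[
m=\frac{K}{\ln2}\big(\log_2K+a\log_2\log_2K+x\big)
\]
tests, the best success probability tends to $\exp(-2^{-x})$. Here $a=1$ for $\frac{\ln2}{1+\ln2}\le\theta<\frac12$ and $a=0$ for $\frac12<\theta<1$. So optimal group testing has a transition at $K=\sqrt N$ that \eqref{Eqn:First} does not show.

The reason is as follows. Earlier lower bounds count defectives all of whose tests contain another defective. In a good design, defectives with exactly one test of their own are $\ell$ times more common. Such a defective can be exchanged for any item of that test whose other tests are positive, and there are about $2^{-\ell}N/K$ such items. The main work is to show that no design can make these defectives rarer, or make them occur in clusters. We prove that any competitive design is nearly regular on both sides, with nearly disjoint tests, and then expose the defectives in two rounds.

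\section{Problem Statement}
The defective set $S$ is a uniformly random $K$-subset of the $N$ items. Let $T_i$ be the set of tests that contain item $i$, and let $T(B)=\bigcup_{i\in B}T_i$. The decoder knows the testing matrix, sees the set $T(S)$ of positive tests, and outputs $\hat S$. The number of errors is $\err=|S\triangle\hat S|$, so both missed defectives and false alarms count. Our lower bounds are uniform over deterministic schemes, so they also apply to randomized ones.

Limits are taken as $N\to\infty$ with $K=o(N)$, and w.h.p. means with probability tending to $1$. We write
\[
p=\frac KN,\qquad L=\log_2\frac{e}{p},\qquad \ell=\frac{m\ln2}{K},\qquad \mu_a=K\ell^a2^{-\ell}\quad(a=0,1).
\]
A test is \textit{private} to $i\in S$ if $i$ is its only defective. Let $W_a$ be the number of defectives with at most $a$ private tests.

\section{Review: Disguised Items}
Put $f(\nu)=1-e^{-\nu}$ and $\phi(\nu)=-\nu\ln f(\nu)$. A test that expects $\nu$ defectives is positive with probability about $f(\nu)$. The function $\phi$ tends to $0$ at $0$ and at $\infty$. It has the unique maximum $\phi(\ln2)=\ln^22$, and $\phi''(\ln2)<0$.

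An item is \textit{disguised} if each of its tests contains another defective. M\'ezard and Toninelli \cite{mt} and Aldridge \cite{aldridge} bounded the probability of this event below by a product over the tests, and averaged the logarithm of the product over the items. The maximum of $\phi$ then gives the rate $2^{-\ell}$. The converses in \cite{cghl21,bsp} add a pruning of large tests and high-degree items. We use both ideas in Sec.~\ref{Sec:Lower}.

We also use three standard facts about a random set $X$ that contains each item independently with probability $q$ \cite{jlr,blm}.
\begin{itemize}
\item (Harris) An increasing event and a decreasing event are negatively correlated.
\item (Efron--Stein) For any function $Z$ of $X$, $\Var Z\le q(1-q)\sum_j\E\big(Z(X\cup\{j\})-Z(X\setminus\{j\})\big)^2$.
\item (Janson) Let $Y$ count the sets of a family $(B_\alpha)$ that lie in $X$. Let $\Delta=\sum\Pr(B_\alpha\cup B_\beta\subseteq X)$, summed over ordered pairs $\alpha\ne\beta$ with $B_\alpha\cap B_\beta\ne\emptyset$. Then $\Pr(Y=0)\le e^{-\E Y+\Delta/2}$ and $\Var Y\le\E Y+\Delta$.
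\end{itemize}

\section{Proposed Scheme}
Throughout this section $\delta\in(0,1]$ is fixed, and
\begin{equation}\label{Eqn:UpperAssume}
m\ge K(L+\delta),\qquad K\ge\ell^5.
\end{equation}
In particular $1/p\le e^\ell$ and $\ell\to\infty$. We use the near-constant column weight design of \cite{jas}.

\begin{definition}[Testing ensemble]
Choose an integer $d=\ell+O(1)$. Each item throws $d$ balls independently and uniformly into the $m$ tests, and joins the tests that it hits.
\end{definition}

\subsection*{Decoding}
Call an item \textit{possible} if all its tests are positive. The \textit{DD decoder} \cite{abj} outputs each possible item that is the only possible item in some test. It runs in time $O(Nd)$ and has no false alarms.

The \textit{penalized decoder} outputs a set $\hat S$ of possible items that minimizes
\[
|\hat S|+\tfrac23\,|T(S)\setminus T(\hat S)|.
\]
An objective of this form was used for noisy tests in \cite{mm}. Here the weight $\frac23$ stops the decoder from guessing an item to explain a single test. Comparison with $S$ shows that $|\hat S|\le K$, so $\err\le2K$.

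Fix $S$ and put $\rho=f(Kd/m)=\frac12+O(1/\ell)$. Since $\phi'(\ln2)=0$,
\[
\rho^d=\exp\big(-\tfrac mK\phi(Kd/m)\big)=(1+o(1))2^{-\ell}.
\]
For a fixed $A\subseteq S$ of bounded size, the bounded differences inequality gives
\begin{equation}\label{Eqn:Cover}
\big||T(S\setminus A)|-\rho m\big|\le m\ell^{-2}
\end{equation}
except with probability $e^{-\Omega(m\ell^{-4})}\le e^{-\Omega(\ell^2)}$. This exception is negligible in all the estimates below.

\begin{lemma}[Lonely balls]\label{Lem:Lonely}
Fix a set $V$ of at most $\gamma m$ tests and throw $n\le m$ balls. Call a ball \textit{lonely} if it lands outside $V$ and none of the other balls lands in its test. The probability that no ball is lonely is at most $(\gamma+2\sqrt{n/m})^n$.
\end{lemma}
\begin{proof}
Sum over the set of balls that land outside $V$. If there are $k\ge1$ of them and none is lonely, they occupy at most $k/2$ tests. This has probability at most $\binom m{\lfloor k/2\rfloor}(\frac k{2m})^k\le(\frac{ek}{2m})^{k/2}\le(2\sqrt{n/m})^k$. The binomial theorem completes the proof.
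\end{proof}

\begin{lemma}[Private tests]\label{Lem:Moments}
For $a\in\{0,1\}$ and fixed $k$, $\E[W_a(W_a-1)\cdots(W_a-k+1)]=(1+o(1))\mu_a^k$.
\end{lemma}
\begin{proof}
Fix a set $A$ of $k$ defectives. Condition on $V=T(S\setminus A)$ satisfying \eqref{Eqn:Cover}, and put $\gamma=|V|/m$. For every item of $A$ to have at most $a$ private tests, it suffices that each has at most $a$ balls outside $V$. This has probability $(\gamma^d+ad(1-\gamma)\gamma^{d-1})^k$.

It is necessary that each has at most $a$ lonely balls among the $kd$ balls of $A$. Sum over the set of lonely balls and apply Lemma~\ref{Lem:Lonely} to the others. The result is at most $(\gamma_1^d+ad(1-\gamma)\gamma_1^{d-1})^k$, where $\gamma_1=\gamma+O(K^{-1/2})$. Both bounds are $(1+o(1))(\ell^a2^{-\ell})^k$.
\end{proof}

\begin{lemma}[DD decoder analysis]\label{Lem:DD}
If $\ell2^{-\ell}=o(p)$, the DD decoder has $\err\ge W_0$ and $\E(\err-W_0)=o(\mu_0)$.
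\end{lemma}
\begin{proof}
A defective $i$ is missed exactly when each of its private tests contains a possible non-defective. So $\err\ge W_0$. Condition on the balls of $S$, with $V=T(S\setminus\{i\})$ satisfying \eqref{Eqn:Cover}, and let $i$ have $k$ private tests. Put $\gamma=\rho+\ell^{-2}+d/m$.

A given non-defective is possible and lies in $s$ specified tests with probability at most $\gamma^d(3d/m)^s$. Sum over the partitions of the $k$ tests and over the choice of a different non-defective for each part. The sum of $y^{\#\text{parts}}$ over partitions is at most $(y+k)^k$. So $i$ is missed with probability at most $\xi^k$, where
\[
\xi=\tfrac{3d}{m}(N\gamma^d+d)=O(2^{-\ell}/p+\ell/K)=o(1/\ell).
\]
Now $k$ is at least the number of lonely balls of $i$. Summing over the set of those balls, Lemma~\ref{Lem:Lonely} gives $\E\xi^k\le(\gamma+2\sqrt{d/m}+\xi)^d=(1+o(1))2^{-\ell}$. Hence $\E\err\le(1+o(1))\mu_0$, and Lemma~\ref{Lem:Moments} finishes the proof.
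\end{proof}

For the penalized decoder put $A=S\setminus\hat S$, $B=\hat S\setminus S$ and $U=T(S)\setminus T(\hat S)$. Comparison with $S$ gives $|B|+\frac23|U|\le|A|$.

\begin{lemma}[Distant estimates]\label{Lem:Far}
With probability $1-e^{-\Omega(K)}$, the penalized decoder has $|A|<K/\ell$.
\end{lemma}
\begin{proof}
Fix candidates for $A$ and $B$ of sizes $xK$ and $zK$, with $1/\ell\le x\le1$ and $z\le x$. Put $v=x-z$ and $u=\lfloor\frac32vK\rfloor$. We bound the probability that $S$ and $(S\setminus A)\cup B$ give different outcomes on at most $u$ tests.

Let $\eta=(1-x)/8$. Replace the numbers of balls of $S\setminus A$, $A$ and $B$ by independent Poisson variables with means $(1-x)m\ln2$, $(1+\eta)xm\ln2$ and $zm\ln2$. By Stirling's formula they take their original values with probability at least $\exp(-xm\eta^2-O(K/\ell))$. In the Poisson model the tests are independent, and the two outcomes of a test agree with probability
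\[
\pi=1-2^{x-1}\big(2^{-x(1+\eta)}+2^{-z}-2^{1-x(1+\eta)-z}\big)\ge\tfrac18 .
\]
Rearranging gives
\[
2^z\pi=1-\tfrac12(2^x-2^z)-\tfrac12(1-2^{-x\eta})(2-2^z)\le1-\tfrac v3-\tfrac14x\eta(1-x).
\]
At most $u$ tests disagree with probability at most $\binom mu\pi^{m-u}$. In the original model the probability is therefore at most
\[
\binom mu8^u\,2^{-zm}\exp\Big(-\frac{mv}{3}-\frac{mx(1-x)^2}{64}+O(K/\ell)\Big).
\]

Let $H$ be the binary entropy in nats. There are at most $e^{KH(x)}$ choices of $A$ and at most $2^{zKL}e^{zK\ln(1/z)}$ choices of $B$. Also $z\ln(1/z)\le H(x)+v$. By \eqref{Eqn:UpperAssume}, the logarithm of the union bound, divided by $K$, is at most
\[
2H(x)-x\delta\ln2-\frac{\ell x(1-x)^2}{64}+\Big[O\Big(v\ln\frac{e\ell}{v}\Big)-\frac{\ell v}3\Big]+O(1/\ell).
\]
The bracket is positive only for $v\le e^{-\Omega(\ell)}$, so it is at most $O(1/\ell)$. For $x\le1-\ell^{-1/3}$, the quantity $\ell x(1-x)^2$ is bounded away from zero and is much larger than $H(x)$. For larger $x$ the expression is at most $-\delta\ln2+o(1)$. So it is uniformly below a negative constant, and we may sum over the $O(K^2)$ pairs of sizes.
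\end{proof}

\begin{lemma}[Nearby estimates]\label{Lem:Near}
The penalized decoder has $\E(\err-W_1)_+=o(\mu_0)+e^{-\Omega(\ell)}$.
\end{lemma}
\begin{proof}
We may assume that $|A|<K/\ell$ and $|T(S)|\le(\rho+\ell^{-2})m$. Call a test \textit{open} if it is outside $T(S\cap\hat S)$. Join two items of $A\cup B$ if they share an open test. Consider a component, made of $A'\subseteq A$ and $B'\subseteq B$, and put $k=|A'|$, $j=|B'|$ and $U'=U\cap T(A')$.

Every open test of $B'$ is positive, so it belongs to $T(A')$. Replacing $B'$ by $A'$ in $\hat S$ therefore changes $U$ to $U\setminus U'$. By optimality,
\begin{equation}\label{Eqn:Component}
j+\tfrac23|U'|\le k.
\end{equation}
Take $V=T(S\setminus A')$. A ball that is lonely among the balls of the component must land in $U'$. So there are at most $\frac32k$ lonely balls.

We count components with $s=k+j$ items. Choose the items, a spanning tree, a pair of coinciding balls for each edge of the tree, and the set of lonely balls. The coincidences have probability $m^{1-s}$. Condition on $V$ and on the positions of the at most $4s$ chosen balls, and add those positions to $V$. No remaining ball is lonely. Since $s\le2K/\ell$, Lemma~\ref{Lem:Lonely} bounds the expected number of such components by
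\[
\frac{K^kN^j}{k!\,j!}\,s^{s-2}\Big(\frac{d^2}{m}\Big)^{s-1}(ed)^{2s}\Big(\frac12+O(\ell^{-1/2})\Big)^{s(d-4)}
\le Kp^{-j}2^{-\ell s}e^{O(s\sqrt\ell)}
\le K\Big(\frac e4\Big)^{\ell k}e^{O(k\sqrt\ell)}.
\]
The last step uses $1/p\le e^\ell$ and $j\le k$. The components with $k\ge2$ thus have expected total size at most $K(e^2/16)^\ell e^{O(\sqrt\ell)}$. This is $o(\mu_0)$ because $e^2<8$.

Suppose $k=j=1$. Then $U'=\emptyset$. The item of $B'$ has two tests that contain no other item of $\hat S$, since otherwise deleting it would lower the objective. These tests are open, so both contain the item of $A'$. The expected number of such pairs is at most $KN(d^2/m)^24^{-\ell}e^{O(\sqrt\ell)}\le e^{-\Omega(\ell)}$.

By \eqref{Eqn:Component}, every other component has $k=1$, $j=0$ and $|U'|\le1$. All private tests of its one item lie in $U'$, so that item is counted by $W_1$.
\end{proof}

\begin{theorem}\label{Thm:Upper}
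Assume \eqref{Eqn:UpperAssume}. Either let $a=1$ and use the penalized decoder, or let $a=0$, assume $\ell2^{-\ell}=o(p)$, and use the DD decoder. Then $\E\err\le(1+o(1))\mu_a+e^{-\Omega(\ell)}$. Moreover:
\begin{enumerate}[(i)]
\item if $\mu_a\to\infty$, then $\err\le(1+o(1))\mu_a$ w.h.p.;
\item if $\mu_a\to\mu\in[0,\infty)$, then $\liminf\Pr(\err=0)\ge e^{-\mu}$.
\end{enumerate}
\end{theorem}
\begin{proof}
By Lemma~\ref{Lem:Moments}, $W_a$ has mean $(1+o(1))\mu_a$. It is concentrated around its mean in case (i), and converges in law to a Poisson variable of mean $\mu$ in case (ii). Apply Lemma~\ref{Lem:DD} or Lemma~\ref{Lem:Near}, together with Markov's inequality.
\end{proof}

\section{The Error Floor of an Arbitrary Scheme}\label{Sec:Lower}
In this section the testing matrix is arbitrary. We fix $a\in\{0,1\}$ and assume
\begin{equation}\label{Eqn:LowerAssume}
\ell\to\infty,\qquad\min\{K,N/K\}\ge\ell^{20},\qquad\liminf\mu_a>0.
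\end{equation}
Put $\Lambda=\ln^2\ell$, $D=\ell^5$ and $\lambda=(1-\ell^{-2})p$. The \textit{mass} of a set $B$ of items is $\|B\|=\lambda|B|$.

\begin{definition}[Pruned design]
Call a test \textit{large} if its mass exceeds $\ell^2$, and delete the large tests. Next delete the items that lie in more than $D$ remaining tests. Finally, as long as some test has remaining mass below $\ell^{-3}$, delete that test and its items. Let $I$ be the set of surviving items.
\end{definition}

Each of the last two steps deletes mass at most $m\ell^{-3}$, so $\|I\|=(1-O(\ell^{-2}))K$. We regard the surviving tests as subsets of $I$. For $i\in I$, let $\partial i$ be the set of surviving tests that contain $i$. These are all the tests of $i$ that are not large.

Give the items independent exponential clocks of rate $\lambda$, and let $S$ consist of the first $K$ to ring. Let $S_u$ be the set of items of $I$ that ring by time $u$. By Chebyshev's inequality, $S_1\subseteq S$ w.h.p. Let $R_i(u)$ be the set of tests in $\partial i$ that contain no item of $S_u\setminus\{i\}$. The sets $R_i(u)$ with $i\in S_u$ are disjoint. Define
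\[
\nu_t=\|t\|-\lambda,\qquad P_i=\prod_{t\in\partial i}f(\nu_t),\qquad Q_i=\Pr(R_i(1)=\emptyset).
\]
A surviving test is \textit{balanced} if $|\nu_t-\ln2|\le1/\Lambda$. Let $c_{ij}$ be the number of balanced tests that contain both $i$ and $j$.

\subsection*{Structure of a Competitive Design}
We first show that overlap between the tests of an item makes it much more likely to be disguised.

\begin{lemma}[Cost of overlap]\label{Lem:Overlap}
For $i\in I$ we have $Q_i\ge P_i$. Moreover:
\begin{enumerate}[(i)]
\item if the items $j\ne i$ with $c_{ij}\ge2$ have mass $\sigma$, then $Q_i\ge e^{c\sigma}P_i$ for an absolute constant $c>0$;
\item if the items $j\ne i$ with $c_{ij}\ge k$ have mass at least $\ell^{-14}$, then $Q_i\ge\frac12\ell^{-14}\,1.9^kP_i$.
\end{enumerate}
\end{lemma}
\begin{proof}
View each $j\ne i$ as a Poisson source of intensity $\lambda$ which, if it fires, covers $\partial i\cap\partial j$. Dividing the intensity of a source among independent copies changes nothing. We may also \textit{split} a source: partition its set of tests, and give each part an independent source of the original intensity. Conditioning on the other sources shows that splitting cannot increase the probability that $\partial i$ is covered. Splitting everything into single tests gives $Q_i\ge P_i$.

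(i) Let $\eta$ be a small constant. For each $j\ne i$ with $c_{ij}\ge2$, keep a source of intensity $\eta\lambda$ on two shared balanced tests. Split everything else into single tests. Let $y_t\le\eta\nu_t$ be the intensity of the kept sources at $t$, so that $\sum_ty_t=2\eta\sigma$. Then $Q_i\ge\E\prod f(\nu_t-y_t)$, where the product is over the tests that no kept source covers.

Multiply the kept intensities by $4$. The new law has relative entropy $\eta\sigma(4\ln4-3)$ with respect to the old one, so Jensen's inequality gives
\[
\ln Q_i\ge\sum_{t\in\partial i}e^{-4y_t}\ln f(\nu_t-y_t)-\eta\sigma(8\ln2-3).
\]
For balanced $t$ the summand is $\ln f(\nu_t)+y_t(4\ln2-1+o(1)+O(\eta))$, and for other $t$ we have $y_t=0$. Hence $\ln Q_i\ge\ln P_i+\eta\sigma(1-o(1)-O(\eta))$.

(ii) Keep sources of total intensity $\zeta=\ell^{-14}$ from the items in question, and split everything else. With probability $1-e^{-\zeta}$ a kept source fires. It covers at least $k$ tests with $f(\nu_t)\le1/1.9$. By concavity $f(\nu_t-\zeta)\ge(1-\zeta/\nu_t)f(\nu_t)$, and $\sum_t\zeta/\nu_t=O(D\zeta\ell^3)=o(1)$.
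\end{proof}

Call $i\in I$ \textit{vulnerable} if $Q_i>e^\Lambda2^{-\ell}$.

\begin{lemma}[Approximate regularity]\label{Lem:Structure}
Suppose that at most an $\ell^{-7}$ fraction of $I$ is vulnerable. Then there is a set $J\subseteq I$ with $\lambda\sum_{i\in J}P_i\ge(1-o(1))\mu_0$ such that each $i\in J$ has a set $G_i\subseteq\partial i$ of $(1+o(1))\ell$ balanced tests satisfying:
\begin{enumerate}[(a)]
\item $\sum_{t\in\partial i\setminus G_i}1/(1+\nu_t)=O(\ell^{0.95})$;
\item $\|t\cap t'\|\le\ell^{-0.1}$ for all $t\in G_i$ and all balanced $t'\ne t$;
\item $\displaystyle\sum_{t'\in\partial i\setminus\{t\}}\frac{\|t\cap t'\|}{\nu_{t'}(1+\nu_{t'})}\le\ell^{-0.2}$ for all $t\in G_i$.
\end{enumerate}
\end{lemma}
\begin{proof}
All averages are over $i\in I$.

\textit{Most tests are balanced.} Put $x_i=\ln(2^\ell P_i)$. The average of $\ln P_i$ is $\|I\|^{-1}\sum_t\|t\|\ln f(\nu_t)$, and $\ell\ln2=m\ln^22/K$. So the average $\bar x$ of $x_i$ satisfies
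\begin{equation}\label{Eqn:Average}
\bar x\ge\frac1K\sum_t\big(\ln^22-\phi(\nu_t)\big)-O(1/\ell)\ge-o(1).
\end{equation}
We always have $x_i\le\ell$, and $x_i\le\Lambda$ unless $i$ is vulnerable. Hence $(x_i)_+$ has average $O(\Lambda)$, and by \eqref{Eqn:Average} so does $|x_i|$. An unbalanced test contributes $\Omega(\Lambda^{-2})$ to the sum in \eqref{Eqn:Average}, so there are $O(K\Lambda^3)$ unbalanced tests. It follows that
\[
u_i=\sum_{t\in\partial i\text{ unbalanced}}\frac1{1+\nu_t}
\]
has average $O(\Lambda^3)$.

\textit{Most items see little overlap.} Call $i$ \textit{typical} if it is not vulnerable and $x_i\ge-\ell^{0.2}$. Then $Q_i/P_i\le\exp(\Lambda+\ell^{0.2})$. By Lemma~\ref{Lem:Overlap}, the items $j\ne i$ with $c_{ij}\ge2$ have mass $O(\ell^{0.2})$, and those with $c_{ij}\ge2\ell^{0.2}$ have mass below $\ell^{-14}$. Item $i$ itself has mass at most $\ell^{-20}$. Therefore
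\[
\omega_i:=\sum_{t\ne t'\in\partial i\text{ balanced}}\|t\cap t'\|=\lambda\sum_jc_{ij}(c_{ij}-1)=O(\ell^{0.6}).
\]
In the same way, $\lambda\sum_{j\in t'}c_{ij}=O(\ell^{0.2}\nu_{t'})$ for every $t'\in\partial i$. So if $i$ is typical and $u_i\le\ell^{0.2}$, the left side of (c), summed over balanced $t\in\partial i$, is $O(\omega_i+\ell^{0.2}u_i)=O(\ell^{0.6})$. Thus (c) fails for only $O(\ell^{0.8})$ of these tests.

\textit{Most tests satisfy (b).} Let $d_i$ be the number of balanced tests in $\partial i$. Then $d_i=O(-\ln P_i)=O(\ell+|x_i|)$, which is $O(\ell^{0.8}|x_i|)$ when $x_i<-\ell^{0.2}$. Using $d_i\le D$ for the vulnerable items, we obtain $\lambda\sum_{i\text{ atypical}}d_i=O(K\Lambda\ell^{0.8})$.

For each balanced $t$ that violates (b), choose a balanced $t'\ne t$ with $\|t\cap t'\|>\ell^{-0.1}$. At least half of $t\cap t'$ is atypical, or at least half is typical. The number of such $t$ is therefore at most
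\[
2\ell^{0.1}\lambda\sum_{i\text{ atypical}}d_i+2\ell^{0.2}\lambda\sum_{i\text{ typical}}\omega_i=O(K\Lambda\ell^{0.9}).
\]
An item lies in $O(\Lambda\ell^{0.9})$ of these tests on average.

\textit{Choice of $J$.} Let $J$ consist of the typical items that have $u_i\le\ell^{0.2}$ and lie in at most $\ell^{0.95}$ balanced tests violating (b). Let $G_i$ consist of the balanced tests of $i$ that satisfy (b) and (c). Then (a) holds. Also
\[
\ell\ln2-x_i=-\ln P_i=d_i(\ln2+o(1))+O(u_i\ln\ell),
\]
so $d_i$ and $|G_i|$ are both $(1+o(1))\ell$.

By Markov's inequality, $J$ omits an $O(\Lambda\ell^{-0.05})$ fraction of $I$. The upper bounds on $x_i$ then give $\sum_{i\in I\setminus J}x_i\le o(|I|)$. By \eqref{Eqn:Average}, the mean of $x_i$ over $J$ is at least $-o(1)$. Jensen's inequality gives the bound on $\sum_{i\in J}P_i$.
\end{proof}

\subsection*{Defectives with Few Private Tests}

\begin{lemma}[Variance bound]\label{Lem:Variance}
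Let $u\le1$ and $Z=\sum_{i\in S_u}w_i(R_i(u))$. Suppose that $0\le w_i\le w$, and that $w_i(R)=0$ whenever $\|\bigcup R\|>D$. Then $\Var Z\le2(D+1)^2w\,\E Z$.
\end{lemma}
\begin{proof}
Let $Z_i$ be the contribution of $i$, and let $q\le\lambda$ be the inclusion probability. Write $\nabla_j$ for the difference between the values with $j$ present and with $j$ absent. For $i\ne j$, $\nabla_jZ_i\ne0$ requires that $j$ lie in a test whose only other present item is $i$. So at most $D+1$ indices $i$ have $\nabla_jZ_i\ne0$, and $(\nabla_jZ)^2\le(D+1)\sum_i(\nabla_jZ_i)^2$.

Bound $(\nabla_jZ_i)^2$ by $w$ times the sum of the two values of $Z_i$. In a configuration with $Z_i>0$, at most $D+1$ present items can change $Z_i$ by being removed. The absent items that can change it by being added lie in $\bigcup R_i(u)$, which has at most $D/q$ items. Hence $q(1-q)\sum_j\E(\nabla_jZ_i)^2\le(2D+1)w\,\E Z_i$. Apply the Efron--Stein inequality.
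\end{proof}

This bound cannot be applied directly to a count of bounded mean. We apply it shortly before time $1$, when many defectives each have a small chance of losing their remaining private tests.

\begin{lemma}\label{Lem:Weak}
Let $W$ be the number of $i\in S_1$ with $|R_i(1)|\le a$. If $\mu_a\to\infty$, then $W\ge(1-o(1))\mu_a$ w.h.p. If $\mu_a\to\mu<\infty$, then $\limsup\Pr(W=0)\le e^{-\mu}$.
\end{lemma}
\begin{proof}
Suppose first that more than an $\ell^{-7}$ fraction of $I$ is vulnerable. The number of $i\in S_1$ with $R_i(1)=\emptyset$ then has mean at least $\frac12\ell^{-7}e^\Lambda\mu_0\ge\ell^{11}\mu_a$. By Lemma~\ref{Lem:Variance} it exceeds half its mean w.h.p., and both claims follow. So assume that Lemma~\ref{Lem:Structure} applies.

\textit{First round.} Put $\tau=\Lambda/\ell$ and $R_i=R_i(1-\tau)$. Call a set $R$ \textit{admissible} for $i\in J$ if $R\subseteq G_i$ and $\Lambda/2\le|R|\le\Lambda$. Let $\mathcal C$ be the set of $i\in J\cap S_{1-\tau}$ for which $R_i$ is admissible, and put
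\[
Z=\sum_{i\in\mathcal C}w(R_i),\qquad w(R)=\Big(\frac{|R|}{\tau\ln2}\Big)^a\prod_{t\in R}\tau\nu_t .
\]

Fix $i\in J$ and an admissible $R$. For $t\in\partial i\setminus R$ let $b_t=\|t\cap\bigcup R\|\le\Lambda$. The event $R_i=R$ says that no item of $\bigcup R$ other than $i$ has rung, and that items outside $\bigcup R$ cover the other tests of $i$. By splitting sources,
\[
\Pr(R_i=R)\ge\prod_{t\in R}e^{-(1-\tau)\nu_t}\prod_{t\in\partial i\setminus R}f\big((1-\tau)(\nu_t-b_t)\big).
\]
Property (c) gives $\sum_tb_t/(\nu_t(1+\nu_t))\le\Lambda\ell^{-0.2}$. This implies $b_t\le\nu_t/2$ when $\nu_t\le2\Lambda$, and for larger $\nu_t$ the same inequality is trivial. On $[\nu/4,\nu]$ the derivative of $\ln f$ is $O(1/(\nu(1+\nu)))$. So deleting the terms $b_t$ changes the product by a factor $1+o(1)$.

Let $\tilde R$ contain each $t\in\partial i$ independently with probability $\theta_t=1-f((1-\tau)\nu_t)/f(\nu_t)$. By concavity, $\tau\nu_te^{-(1-\tau)\nu_t}\ge\theta_tf(\nu_t)$. Therefore
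\[
w(R)\Pr(R_i=R)\ge(1-o(1))\Big(\frac{|R|}{\tau\ln2}\Big)^aP_i\Pr(\tilde R=R).
\]
We have $\theta_t=(1+o(1))\tau\ln2$ on $G_i$, and $\theta_t=O(\tau/(1+\nu_t))$ everywhere. By (a), w.h.p. $\tilde R$ lies in $G_i$ and has size $(1+o(1))\Lambda\ln2$, so it is admissible. Summing over $R$ and $i$ gives
\[
\E Z\ge(1-o(1))\ell^a\lambda\sum_{i\in J}P_i\ge(1-o(1))\mu_a.
\]
The admissible weights are at most $2\ell\tau^{\Lambda/2}=o(D^{-2})$. By Lemma~\ref{Lem:Variance}, $Z\ge(1-o(1))\mu_a$ w.h.p.

\textit{Second round.} Condition on $S_{1-\tau}$. Each remaining item rings by time $1$ independently with probability $q=1-e^{-\lambda\tau}$. For $i\in\mathcal C$ and $t\in R_i$, let $t^\circ$ consist of the items of $t$ that lie in no other test of $R_i$. None of them has rung. By (b),
\[
q|t^\circ|=\big(1+O(\Lambda\ell^{-0.1})\big)\tau\nu_t\le\tau.
\]
A \textit{witness} is a pair $(i,B)$, where $i\in\mathcal C$ and $B$ consists of one item from each of $|R_i|-a$ of the sets $t^\circ$, $t\in R_i$. If $B\subseteq S_1$, then $i$ is counted by $W$. Let $Y$ count the witnesses with $B\subseteq S_1$. Then $\E Y=(1+o(1))Z$.

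Given a witness $(i,B)$, we bound the sum of $q^{|B'\setminus B|}$ over other witnesses $(j,B')$. Those with $j=i$ each contain a new item, so together they contribute at most $\Lambda((1+\tau)^\Lambda-1)=o(1)$.

For those with $j\ne i$ and $B'\cap B\ne\emptyset$, fix the tests used by $B$ and average over its items, which are then independent and uniform in their sets $t^\circ$. Let $\pi_{t,j}$ be the fraction of $t^\circ$ that lies in $\bigcup R_j$. By (b), $\pi_{t,j}\le\gamma:=2\Lambda\ell^{-0.1}$. Since the sets $R_j$ are disjoint, $\sum_j\pi_{t,j}\le D$.

There are at most $2^\Lambda$ ways to choose the $k\ge1$ positions of $B$ that form $B\cap B'$. The probability that their items all lie in $\bigcup R_j$, summed over $j$, is at most $D\gamma^{k-1}$. Given these items, their completions to $B'$ contribute at most $\Lambda\tau^{|R_j|-a-k}$, and exist only if $k\le|R_j|-a$. As $\tau\le\gamma$, the total is at most
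\[
2^\Lambda\Lambda D\gamma^{\Lambda/2-2}=o(1).
\]

Thus $\Delta=o(\E Y)$ in Janson's inequality, and $\Pr(W=0\mid S_{1-\tau})\le e^{-(1-o(1))Z}$. This proves the second claim. If $\mu_a\to\infty$, the variance bound gives $Y=(1+o(1))Z$ w.h.p. Finally, $W$ is at least $Y$ minus the number of pairs of counted witnesses with the same $i$, and that number has mean $o(\E Y)$. This proves the first claim.
\end{proof}

\begin{theorem}\label{Thm:Lower}
Assume \eqref{Eqn:LowerAssume}. If $a=1$, assume also that $2^{-\ell}\ge\ell^7p$. Every non-adaptive scheme with $m$ tests satisfies:
\begin{enumerate}[(i)]
\item if $\mu_a\to\infty$, then $\err\ge(1-o(1))\mu_a$ w.h.p.;
\item if $\mu_a\to\mu\in(0,\infty)$, then $\limsup\Pr(\err=0)\le e^{-\mu}$.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $\mathcal W$ be the set of $i\in S\cap I$ that have at most $a$ private tests in the original design, none of them large. A large test with $n$ items contains exactly one defective with probability at most $pn\,e^{-pn/2}\le\ell^2e^{-\ell^2/2}$. So the expected number of defectives with a large private test is $o(\mu_a)$. When $S_1\subseteq S$, every other item counted by $W$ lies in $\mathcal W$. Hence Lemma~\ref{Lem:Weak} holds with $|\mathcal W|$ in place of $W$. Since $\err\ge|\mathcal W|-|\mathcal W\cap\hat S|$, it suffices to prove
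\begin{equation}\label{Eqn:Found}
\E\big[|\mathcal W\cap\hat S|\,\mathbf 1\{\err\le\mu_a\}\big]=o(\mu_a).
\end{equation}

We count the pairs $(S,i)$ with $i\in\mathcal W\cap\hat S$ and $\err\le\mu_a$. Write $S'=S\setminus\{i\}$. There are $\binom N{K-1}\le2p\binom NK$ choices of $S'$.

If $i$ has no private test, then $S'$ determines $\hat S$, and $i$ lies in the set $\hat S\setminus S'$ of size at most $\mu_a+1$. These pairs contribute at most $2p(\mu_a+1)$ to \eqref{Eqn:Found}. This settles the case $a=0$.

If $i$ has exactly one private test $t$, then $i$ belongs to
\[
C(S',t)=\{j\in I:\ T_j\setminus T(S')=\{t\}\}.
\]
The pairs with $|C(S',t)|\le\ell^6$ contribute at most $2pm\ell^6=O(\mu_0)=o(\mu_1)$.

Each remaining pair gives at least $\ell^6-1$ triples $(S'',i,t)$, where $S''=S'\cup\{j\}$ and $j\in C(S',t)\setminus\{i\}$. A triple determines the pair, because $j$ is the only item of $S''$ in $t$. The set $S''$ has the same test outcomes as $S$. So the decoder makes at most $\mu_a+2$ errors on $S''$, and $i$ is one of them. Also $t\in\partial i$. There are therefore at most $\binom NK(\mu_a+2)D$ triples, and these pairs contribute at most $(\mu_a+2)D/(\ell^6-1)=o(\mu_a)$.
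\end{proof}

\section{Approximate Recovery}
The counting bound loses a term of order $K$ in the waterfall. It overlooks the fact that a noiseless test cannot make an item less suspicious without clearing it completely.

\begin{lemma}[Waterfall]\label{Lem:Waterfall}
Fix $\delta>0$, and let $K\to\infty$ and $0\le\epsilon\le1$. Every scheme, adaptive or not, that uses $m\le(1-\epsilon)KL-\delta K$ tests has $\err>\epsilon K$ w.h.p.
\end{lemma}
\begin{proof}
Let $F$ be the set of items outside $\hat S$ that lie in no negative test. It is determined by the outcomes, and $S\setminus\hat S=S\cap F$.

First run the scheme with each item defective independently with probability $p$. Given the outcomes, the items that lie in no negative test have their product law conditioned on an increasing event. By the Harris and Chernoff inequalities,
\begin{equation}\label{Eqn:Harris}
p|F|\le|S\setminus\hat S|+K^{2/3}
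\end{equation}
except with probability at most $e^{-K^{1/3}/2}$. The event $|S|=K$ has probability $\Omega(K^{-1/2})$, so \eqref{Eqn:Harris} also holds w.h.p. in our model.

Fix one of the at most $2^m$ outcome sequences. A set $S$ that produces it is determined by its $k$ missed defectives and its $j$ false alarms. Suppose that $k+j\le\epsilon K$ and that \eqref{Eqn:Harris} holds. Then $|\hat S|\le2K$. Using $\binom nk\le p^{-k}e^{pn}$, the number of such sets is at most
\[
\binom{|F|}k\binom{2K}j\le(e/p)^{k+j}e^{K^{2/3}+2pK}\le2^{\epsilon KL+o(K)}.
\]
Sum over $k$, $j$ and the outcomes, and divide by $\binom NK=2^{KL-o(K)}$. The result tends to zero.
\end{proof}

For $a\in\{0,1\}$ define
\[
m_a(\epsilon)=K\max\Big\{(1-\epsilon)L,\ \frac{\log_2(1/\epsilon)+a\log_2\log_2(2/\epsilon)}{\ln2}\Big\}.
\]

\begin{theorem}\label{Thm:Approx}
Let $\log_2^6N\le K=o(N)$. Let $\epsilon=\epsilon(N)$ satisfy $\epsilon K\to\infty$, $\limsup\epsilon<1$ and $\log_2(1/\epsilon)\le(N/K)^{1/21}$. Suppose that either $\epsilon\ge pL^9$ and $a=1$, or $\epsilon\le pL^{-2}$ and $a=0$. Then for every fixed $\delta>0$:
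\begin{enumerate}[(i)]
\item some non-adaptive scheme with at most $m_a(\epsilon)+\delta K$ tests has $\err\le\epsilon K$ w.h.p.;
\item every non-adaptive scheme with at most $m_a(\epsilon)-\delta K$ tests has $\err>\epsilon K$ w.h.p.
\end{enumerate}
\end{theorem}
\begin{proof}
We may take $\delta\le1$ and argue along subsequences.

(i) Take $m=\lfloor m_a(\epsilon)+\delta K\rfloor$, so that $\ell=O(\log N)$. Suppose first that $\epsilon L\to0$. Then \eqref{Eqn:UpperAssume} holds with $\delta/2$ in place of $\delta$, and $\mu_a\le(2^{-\delta\ln2}+o(1))\epsilon K$. If $a=0$, then also $\ell2^{-\ell}\le\epsilon\log_2(1/\epsilon)=o(p)$. Theorem~\ref{Thm:Upper} gives the claim, by its part (i) if $\mu_a\to\infty$ and by Markov's inequality if $\mu_a$ is bounded.

Otherwise $\epsilon\ge\eta/L$ for a constant $\eta\in(0,\delta/4]$. As in \cite{tas}, we leave some items untested and declare them non-defective. Test only $N'=\lceil(1-\epsilon+\eta/L)N\rceil$ items. W.h.p. they contain $K'=pN'+O(K^{2/3})$ defectives, and $K^{2/3}=o(K/L)$. For every such $K'$ we have $m\ge K'(\log_2(eN'/K')+\delta/2)$, and a single degree $d$ suits all these values. The penalized decoder does not use $K'$. By Theorem~\ref{Thm:Upper} it makes $o(K/L)$ errors w.h.p. The untested items add $\epsilon K-\eta K/L+o(K/L)$ errors.

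(ii) By adding empty tests we may take $m=\lfloor m_a(\epsilon)-\delta K\rfloor$. If the first term attains the maximum in $m_a(\epsilon)$, use Lemma~\ref{Lem:Waterfall}. Otherwise
\[
\ell=\log_2(1/\epsilon)+a\log_2\log_2(2/\epsilon)-\delta\ln2+o(1)\to\infty,
\qquad \mu_a=(2^{\delta\ln2}+o(1))\epsilon K.
\]
Our hypotheses give \eqref{Eqn:LowerAssume}. If $a=1$, they also give $2^{-\ell}\ge pL^8\ge\ell^7p$. Apply Theorem~\ref{Thm:Lower}(i).
\end{proof}

When $K$ is close to $N$, the optimal constants can be reached with the decoding time of \cite{vjn}, again using bins of equal size and one common signature matrix.

\begin{corollary}
Fix $\epsilon,\delta\in(0,1)$, and let $K=o(N)$ with $\log_2(N/K)\le(\log_2N)^{1/8}$. There is a scheme with at most $(1-\epsilon)KL+\delta K$ tests that has $\err\le\epsilon K$ w.h.p. and is decoded with $O(K\log\frac NK)$ operations on words of $O(\log N)$ bits.
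\end{corollary}
\begin{proof}
Take $N'$ as above with $\eta=\delta/4$. Form $\lceil N'/r\rceil$ disjoint bins of $r=\lceil L^6/p\rceil$ items. Give every bin the same matrix from our ensemble, with $h=\lceil L^6(L+\delta/2)\rceil$ tests. This meets the test budget.

Except with probability $e^{-\Omega(L^2)}$, the number of defectives in a bin is within $L^4$ of $L^6$. Use the penalized decoder, restricted to sets of size at most $2L^6$. By Theorem~\ref{Thm:Upper} it makes at most $L^6e^{-\Omega(L)}$ errors per bin in expectation. So the bins contribute $o(K/L)$ errors w.h.p., as required. A table of the decoder's answers for all $2^h$ outcomes can be built in time $e^{O(L^7)}=o(K)$. Each bin is then decoded in time $O(h)$.
\end{proof}

\section{Total Recovery}
Let $P^*(m)$ be the largest value of $\Pr(\hat S=S)$ over all non-adaptive schemes with at most $m$ tests. Put $\theta^*=\frac{\ln2}{1+\ln2}\approx0.409$.

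\begin{theorem}\label{Thm:Total}
Let $K=\Theta(N^\theta)$, and fix $x\in\mathbb R$ and $\delta>0$.
\begin{enumerate}[(i)]
\item If $0<\theta<\theta^*$, then $P^*\big(\log_2\binom NK+\delta K\big)\to1$ and $P^*\big(\log_2\binom NK-\delta K\big)\to0$.
\item If $\theta^*\le\theta<\frac12$, then
\[
P^*\Big(\frac K{\ln2}\big(\log_2K+\log_2\log_2K+x\big)\Big)\to\exp(-2^{-x}).
\]
\item If $\frac12<\theta<1$, then
\[
P^*\Big(\frac K{\ln2}\big(\log_2K+x\big)\Big)\to\exp(-2^{-x}),
\]
and the DD decoder attains this limit.
\end{enumerate}
\end{theorem}
\begin{proof}
In (i), the second limit follows from $P^*(m)\le2^m/\binom NK$. For the first, $\ell\ge\ln(N/K)$ gives $\mu_1\le N^{\theta-(1-\theta)\ln2+o(1)}\to0$, and Theorem~\ref{Thm:Upper}(ii) applies.

Take $a=1$ in (ii) and $a=0$ in (iii). In both cases $\mu_a\to2^{-x}$, and
\[
\frac mK-L=\Big(\frac\theta{\ln2}-(1-\theta)\Big)\log_2N+\frac{a\log_2\log_2K}{\ln2}+O(1)\to\infty.
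\]
So \eqref{Eqn:UpperAssume} and \eqref{Eqn:LowerAssume} hold. Moreover $2^{-\ell}/p=N^{1-2\theta+o(1)}$. This exceeds $\ell^7$ when $\theta<\frac12$, and it is $o(1/\ell)$ when $\theta>\frac12$. Theorems~\ref{Thm:Upper}(ii) and~\ref{Thm:Lower}(ii) now give matching bounds.
\end{proof}

\section{Conclusion}
Under the conditions of Theorem~\ref{Thm:Approx}, the number of tests for noiseless approximate recovery is now known to within $o(1)$ per defective. For total recovery with $\theta^*\le\theta<1$ and $\theta\ne\frac12$, the optimal success probability follows a Gumbel law across a window of $\Theta(K)$ tests. Defectives with at most one private test govern the first part of the error floor, and defectives with none govern the second.

We have not determined the crossover $pL^{-2}<\epsilon<pL^9$ between the two parts, nor the corresponding case $\theta=\frac12$. We also do not know whether the thresholds with $a=1$ can be reached to within $o(K)$ tests in polynomial time for all $K$. Noisy tests are not covered by our results.

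\end{document}
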